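# A Short Proof of Fast Rates for Compressed Federated Learning with Client-Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Burlachenko, Li and Richtárik proved that their method COFIG finds an $\epsilon$-stationary point of a smooth nonconvex federated objective in $O\big(\frac{(1+\omega)N^{2/3}}{S\epsilon^2}+\frac{(1+\omega)^{3/2}\sqrt N}{S\epsilon^2}\big)$ rounds, apart from the usual gradient-descent and local-variance terms. Here $N$ is the number of clients, $S$ is the number sampled per round, and $\omega$ is the compression variance. We give a short, self-contained proof based on one observation: the shifts kept by the clients are a moving average of past gradients plus martingale noise. The proof needs no per-client virtual points, no Lyapunov function and no second independent sample of clients. It also shows that the $(1+\omega)^{3/2}$ term is unnecessary. The same lemma gives brief analyses of COFIG in the convex setting and of its companion method FRECON.

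## 1 Introduction

In federated learning, a server and $N$ clients cooperate to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1N\sum_{i=1}^N f_i(x)\Big\},\tag{1.1}$$

where only client $i$ can query $f_i$. The functions $f_i$ may be very different, few clients are available at a time, and messages are expensive. The COFIG method of Zhao, Burlachenko, Li and Richtárik [1] handles all three constraints. This paper gives a simpler proof of their main result, the nonconvex guarantee for COFIG [1, Theorem 3.2].

### 1.1 Communication efficiency

Compression makes messages cheaper but noisier. DIANA [2, 3] limits this noise by compressing the difference between a local gradient and a learned *shift*, and COFIG extends this mechanism to partial participation. The later method SCALLION [6] also allows local steps, with a bound linear in $N/S$. FRECON [1] and DASHA-PP [7] reach a $\sqrt N$ dependence through recursive gradient estimators, so their analyses do not apply to COFIG. Table 1 lists the bounds closest to ours.

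**Table 1.** Rounds needed in the nonconvex setting with exact local gradients, in units of $L/\epsilon^2$. Initial quantities are omitted.

| Method and analysis | Participation | Rounds |
|---|---|---|
| DIANA [4, 5] | full | $1+(1+\omega)\sqrt{\omega/N}$ |
| SCALLION [6] | partial | $(1+\omega)N/S$ |
| COFIG [1] | partial | $1+(1+\omega)N^{2/3}/S+(1+\omega)^{3/2}\sqrt N/S$ |
| **COFIG (Theorem 3.1)** | partial | $1+(1+\omega)N^{2/3}/S$ |

### 1.2 Analyses of variance reduction

Without compression or local noise, COFIG is SAGA [8], whose nonconvex $N^{2/3}$ rate is due to Reddi et al. [9]. A SAGA shift is an exact gradient at an old iterate, and their proof tracks the distance to that iterate. Compression destroys this structure.

The analysis in [1] restores it by giving each client a virtual point $w_i^t$, the model at its last shift update. It splits the shift error at $\nabla f_i(w_i^t)$, derives a contraction inequality for each part, and combines the two. A second set of messages is used to decouple the randomness.

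The shorter arguments we know give weaker rates. A one-step recursion for the shift error, as used for DIANA in [4, 5], loses the $N^{2/3}$ dependence under partial participation [1, Section 3.3]. The short SAGA analysis of Zhu, Heath and Mitra [10] does not cover compression and uses a step size of order $1/(LN)$, up to a logarithm. This leaves the following question.

> *Is there a short argument that gives the full $N^{2/3}$ rate under compression, partial participation and local noise?*

### 1.3 Our contributions

1. We prove the nonconvex COFIG theorem from one lemma about the shifts (Lemma 3.4), the standard variance bound and the standard descent inequality. The result covers the step size of [1] with its numerical constants, once a missing factor $L$ is restored (Section 3.2).
2. The result is stronger than the original. The $(1+\omega)^{3/2}$ term disappears, and one message per sampled client suffices. We have not found this bound in earlier work.
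3. The same lemma gives the convex rate of [1] when only the average $f$ is convex. It also gives the FRECON rate, with an explicit dependence on the initialization.

Several ingredients are borrowed. The moment calculation for a shift update is that of DIANA [2, 3]. Separating drift from noise in the motion of the iterates is the source of the exponent $2/3$ in [9] and in SCAFFOLD [11]. Geometric weights over the history of SAGA appear in [12], and closing a loop of inequalities between norms of whole trajectories is the small-gain method, used in optimization in [13]. What we add is the comparison of the compressed shifts with a moving average, which lets these ingredients be applied directly.

## 2 Preliminaries

We write $\mathbb E_t$ for expectation conditional on everything before round $t$. For a block vector $u=(u_1,\dots,u_N)$ with $u_i\in\mathbb R^d$, we use the normalized norm $\|u\|^2=\frac1N\sum_i\|u_i\|^2$. For a horizon $T$ and a random sequence $(u^t)$, put

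$$\|u^t\|_T:=\Big(\sum_{t=0}^{T-1}\mathbb E\|u^t\|^2\Big)^{1/2}.$$

Here $t$ is a dummy index. This is an $L^2$ norm, so it obeys the triangle inequality. All sequences below have finite second moments, by induction on $t$. We use Young's inequality in the form

$$(u+v)^2\le 4u^2+\tfrac43v^2.\tag{2.1}$$

### 2.1 Assumptions about the functions

The assumptions are those of [1].

**Assumption 2.1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, with $L>0$, and $f^*:=\inf f>-\infty$.

**Assumption 2.2 (Bounded local variance).** The minibatch gradient $\tilde\nabla_b f_i(x)$ has mean $\nabla f_i(x)$ and variance at most $\sigma_b^2:=\sigma^2/b$.

In particular, the block map $F(x):=(\nabla f_1(x),\dots,\nabla f_N(x))$ is $L$-Lipschitz.

### 2.2 Compression operators

**Definition 2.3.** An $\omega$-compression operator is a random map $\mathcal C$ with $\mathbb E\,\mathcal C(z)=z$ and $\mathbb E\|\mathcal C(z)-z\|^2\le\omega\|z\|^2$ for all $z$. Thus $\mathbb E\|\mathcal C(z)\|^2\le(1+\omega)\|z\|^2$.

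As usual, oracles and compressors use fresh randomness, independent across clients. A *client sample* is a uniformly random $S$-element subset of $\{1,\dots,N\}$, independent of this randomness and of the past. We set

$$a:=\frac{1+\omega}{S},\qquad \rho:=\frac1{aN}\in(0,1],\qquad \beta:=1-\rho .$$

The next bound is standard.

**Lemma 2.4.** Let $z_1,\dots,z_N$ be independent random vectors and let $\mathcal S$ be a client sample independent of them. Then $\frac1S\sum_{i\in\mathcal S}\mathcal C(z_i)$ has mean $\mu=\frac1N\sum_i\mathbb Ez_i$ and variance at most $\frac aN\sum_i\mathbb E\|z_i\|^2$.

*Proof.* The mean is immediate. Expand $\mathbb E\|\frac1S\sum_{i\in\mathcal S}(\mathcal C(z_i)-\mu)\|^2$. The off-diagonal terms add up to a nonnegative multiple of

$$\sum_{i\ne j}\langle \mathbb Ez_i-\mu,\mathbb Ez_j-\mu\rangle=-\sum_i\|\mathbb Ez_i-\mu\|^2\le0 .$$

The diagonal terms add up to $\frac1{SN}\big(\sum_i\mathbb E\|\mathcal C(z_i)\|^2-N\|\mu\|^2\big)\le\frac aN\sum_i\mathbb E\|z_i\|^2$. ∎

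## 3 COFIG: Shifts as Moving Averages

Section 3.1 recalls the method and Section 3.2 states the results. Section 3.3 proves the main theorem, and Section 3.4 treats the convex case.

### 3.1 COFIG algorithm

**Algorithm 1 (COFIG [1]).** Fix $x^0$, shifts $h_1^0,\dots,h_N^0$, a step size $\eta>0$ and $\alpha=1/(1+\omega)$. In round $t$:

1. Draw client samples $\mathcal S^t$ and $\tilde{\mathcal S}^t$.
2. Each $i\in\mathcal S^t$ sends $u_i^t=\mathcal C(\tilde\nabla_bf_i(x^t)-h_i^t)$ and sets $h_i^{t+1}=h_i^t+\alpha u_i^t$. The other shifts are unchanged.
3. Each $i\in\tilde{\mathcal S}^t$ sends $v_i^t=\mathcal C(\tilde\nabla_bf_i(x^t)-h_i^t)$.
4. The server, which maintains $h^t=\frac1N\sum_ih_i^t$, sets
$$g^t=h^t+\frac1S\sum_{i\in\tilde{\mathcal S}^t}v_i^t,\qquad x^{t+1}=x^t-\eta g^t .$$

We never use independence between steps 2 and 3. Our results therefore also cover the cheaper variant with $\tilde{\mathcal S}^t=\mathcal S^t$ and $v_i^t=u_i^t$.

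Write $H^t=(h_1^t,\dots,h_N^t)$, and let $e^t:=F(x^t)-H^t$ be the *shift error*.

### 3.2 Convergence results for COFIG

**Theorem 3.1 (Nonconvex case).** Let Assumptions 2.1 and 2.2 hold, and put $\Delta_0:=f(x^0)-f^*+\|e^0\|^2/(LN^{1/3})$. If

$$\eta\le\min\Big\{\frac1{2L},\ \frac{S}{5L(1+\omega)N^{2/3}}\Big\},$$

then for every $T\ge1$,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{5\Delta_0}{\eta T}+\frac{250}{13}\cdot\frac{L\eta(1+\omega)\sigma^2}{bS}.\tag{3.1}$$

Suppose also that $\eta\le\frac{bS\epsilon^2}{20L(1+\omega)\sigma^2}$ and $T\ge\frac{130\Delta_0}{\eta\epsilon^2}$. Then a uniformly chosen $\hat x\in\{x^0,\dots,x^{T-1}\}$ satisfies $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. With the largest allowed $\eta$, the number of rounds is

$$O\Big(\Delta_0\Big[\frac L{\epsilon^2}+\frac{L(1+\omega)N^{2/3}}{S\epsilon^2}+\frac{L(1+\omega)\sigma^2}{bS\epsilon^4}\Big]\Big).$$

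To recover [1, Theorem 3.2], impose its additional restriction $\eta\le S/(5L(1+\omega)^{3/2}\sqrt N)$. The count $130\Delta_0/(\eta\epsilon^2)$ then acquires the $(1+\omega)^{3/2}$ term. The statement in [1] suppresses the dependence on the initialization, which $\Delta_0$ makes explicit.

*The factor $L$.* The local-variance restriction on $\eta$, and the matching term in the round count, are printed in [1] without $L$. For $L\le1$, Theorem 3.1 covers that step size and count as printed. For large $L$, the factor is necessary. Take $N=S=b=d=1$, $\omega=0$, $f(x)=Lx^2/2$, $x^0\neq0$ and Gaussian gradient noise of variance $\sigma^2$. Then $f'(x^t)$ is Gaussian, and its second moment obeys $s_{t+1}=(1-L\eta)^2s_t+L^2\eta^2\sigma^2$. Hence $s_t\ge\min\{s_0,L\eta\sigma^2/2\}$. For small $\epsilon$, the printed step size thus leaves $s_t\ge L\epsilon^2/40$ in every round.

**Corollary 3.2.** If $b\ge\sigma^2/(\epsilon^2N^{2/3})$, then $O\big(\frac{L\Delta_0}{\epsilon^2}\big(1+\frac{(1+\omega)N^{2/3}}S\big)\big)$ rounds suffice. In particular, DIANA (the case $S=N$, $v_i^t=u_i^t$) needs $O\big(\frac{L\Delta_0}{\epsilon^2}\big(1+\frac{1+\omega}{N^{1/3}}\big)\big)$ rounds.

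This follows by substitution. It improves the DIANA entry of Table 1 when $\omega\gg N^{1/3}$.

**Theorem 3.3 (Convex case).** Let Assumptions 2.1 and 2.2 hold, and let $f$ be convex with minimizer $x^*$. Put $R_0^2:=\|x^0-x^*\|^2+\|F(x^*)-H^0\|^2/L^2$ and

$$\eta=\min\Big\{\frac1{4L},\ \frac S{5L(1+\omega)\sqrt N},\ \frac{bS\epsilon}{12(1+\omega)\sigma^2}\Big\}.$$

Then $\bar x=\frac1T\sum_{t=0}^{T-1}x^t$ satisfies $\mathbb Ef(\bar x)-f^*\le\epsilon$ as soon as

$$T\ge\frac{4R_0^2}{\eta\epsilon}=O\Big(R_0^2\Big[\frac L\epsilon+\frac{L(1+\omega)\sqrt N}{S\epsilon}+\frac{(1+\omega)\sigma^2}{bS\epsilon^2}\Big]\Big).$$

This is the round count of [1, Theorem 3.1], obtained with a different step size. The individual $f_i$ need not be convex.

### 3.3 Proof of the main theorem

Let $p_k:=\rho\beta^{k-1}$ for $k\ge1$, with $0^0=1$. These are the probabilities of a geometric distribution, so

$$\sum_kp_k=1,\qquad\sum_kp_k\,k=aN,\qquad\sum_kp_k\sqrt k\le\sqrt{aN},\tag{3.2}$$

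the last by Jensen's inequality. The following lemma bounds the shift error by the distance the model travels in a geometric number of rounds. It does not depend on how the model is updated.

**Lemma 3.4 (Shift error).** Let the shifts follow step 2 of Algorithm 1, with each $x^t$ determined before round $t$. Fix $y\in\mathbb R^d$, set $x^t:=y$ for $t<0$, and define

$$D:=\sum_{k\ge1}p_k\|x^t-x^{t-k}\|_T,\qquad Z:=T\sigma_b^2+aN\|F(y)-H^0\|^2 .$$

Then $\|e^t\|_T^2\le12L^2D^2+2Z$.

*Proof.* Client $i$ is sampled with probability $S/N$, and $\alpha S/N=\alpha^2(1+\omega)S/N=\rho$. So $h_i^{t+1}-h_i^t$ has conditional mean $\rho e_i^t$ and conditional second moment at most $\rho(\|e_i^t\|^2+\sigma_b^2)$. Subtracting the squared mean gives

$$H^{t+1}=\beta H^t+\rho F(x^t)+\zeta^t,\qquad\mathbb E_t\zeta^t=0,\qquad\mathbb E_t\|\zeta^t\|^2\le\rho\big(\beta\|e^t\|^2+\sigma_b^2\big).$$

The moving average $\sum_kp_kF(x^{t-k})$ obeys the same recursion without $\zeta^t$. Hence the difference $m^t:=\sum_kp_kF(x^{t-k})-H^t$ satisfies

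$$m^{t+1}=\beta m^t-\zeta^t,\qquad m^0=F(y)-H^0 .$$

Summing the identity $\mathbb E\|m^{t+1}\|^2=\beta^2\mathbb E\|m^t\|^2+\mathbb E\|\zeta^t\|^2$ over $0\le t<T$ yields

$$(1-\beta^2)\|m^t\|_T^2\le\|m^0\|^2+\|\zeta^t\|_T^2\le\rho\big(\beta\|e^t\|_T^2+Z\big).\tag{3.3}$$

On the other hand, $e^t=\sum_kp_k\big(F(x^t)-F(x^{t-k})\big)+m^t$, so $\|e^t\|_T\le LD+\|m^t\|_T$. By (2.1), (3.3) and $1-\beta^2=\rho(1+\beta)$,

$$\|e^t\|_T^2\le4L^2D^2+\frac43\cdot\frac{\beta\|e^t\|_T^2+Z}{1+\beta}.$$

This rearranges to $(3-\beta)\|e^t\|_T^2\le12(1+\beta)L^2D^2+4Z$. Since $\beta\le1$, the claim follows. ∎

For COFIG, put

$$\xi^t:=g^t-\nabla f(x^t),\qquad G:=\|\nabla f(x^t)\|_T,\qquad V:=\|\xi^t\|_T,\qquad\gamma:=L\eta a .$$

Lemma 2.4 gives $\mathbb E_t\xi^t=0$ and $\mathbb E_t\|\xi^t\|^2\le a(\|e^t\|^2+\sigma_b^2)$. Since $T\sigma_b^2\le Z$, Lemma 3.4 gives

$$V^2\le12aL^2D^2+3aZ.\tag{3.4}$$

*Proof of Theorem 3.1.* Take $y=x^0$. The step size condition says that $\gamma\le1/(5N^{2/3})$.

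**Distance travelled.** We have

$$x^t-x^{t-k}=-\eta\sum_{j=\max\{t-k,0\}}^{t-1}\big(\nabla f(x^j)+\xi^j\big).$$

The gradient terms form $k$ delayed copies of the sequence $\nabla f(x^t)$, padded with zeros, and each copy has norm at most $G$. The $\xi^j$ are orthogonal in $L^2$, and each occurs for at most $k$ values of $t$. Therefore $\|x^t-x^{t-k}\|_T\le\eta(kG+\sqrt k\,V)$. By (3.2),

$$D\le\eta\big(aNG+\sqrt{aN}\,V\big).$$

**Variance.** Insert this into (3.4), apply (2.1), and multiply by $L\eta$:

$$L\eta V^2\le48\gamma^3N^2\,G^2+16\gamma^2N\cdot L\eta V^2+3\gamma Z.\tag{3.5}$$

Since $\gamma^3N^2\le\frac1{125}$ and $\gamma^2N\le\frac1{25}$, we obtain $L\eta V^2\le\frac{16}{15}G^2+\frac{25}3\gamma Z$.

**Descent.** Smoothness and $\mathbb E_t\xi^t=0$ give

$$\mathbb E_tf(x^{t+1})\le f(x^t)-\eta\|\nabla f(x^t)\|^2+\frac{L\eta^2}2\big(\|\nabla f(x^t)\|^2+\mathbb E_t\|\xi^t\|^2\big).$$

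Take expectations, sum over $t$, and use $L\eta\le\frac12$:

$$\frac32G^2\le\frac{2(f(x^0)-f^*)}\eta+L\eta V^2 .$$

With the variance bound and $\frac32-\frac{16}{15}=\frac{13}{30}$, this becomes

$$G^2\le\frac{60}{13}\cdot\frac{f(x^0)-f^*}\eta+\frac{250}{13}\gamma\big(T\sigma_b^2+aN\|e^0\|^2\big).$$

Now $\gamma aN=\gamma^2N/(L\eta)\le1/(25L\eta N^{1/3})$, which proves (3.1). Under the further conditions on $\eta$ and $T$, the right side of (3.1) is at most $\frac1{26}\epsilon^2+\frac{25}{26}\epsilon^2$. Jensen's inequality gives $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. ∎

Inequality (3.5) explains the rate. Noise moves the model like a random walk and requires only $\gamma^2N\lesssim1$. Drift moves it linearly and requires $\gamma^3N^2\lesssim1$, which gives the exponent $2/3$. Compression enters both conditions only through $\gamma=L\eta(1+\omega)/S$, so no higher power of $1+\omega$ appears.

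### 3.4 Proof in the convex case

Convexity gives a better bound on the distance travelled. The step size scale $1/(L\sqrt N)$ for convex sums of nonconvex functions is familiar from [14].

*Proof of Theorem 3.3.* Take $y=x^*$, and put

$$P:=\sum_{t=0}^{T-1}\mathbb E[f(x^t)-f^*],\qquad W:=\|x^0-x^*\|^2+\eta^2(G^2+V^2).$$

For any $z$ determined before round $t$, unbiasedness and convexity give

$$\mathbb E\|x^{t+1}-z\|^2\le\mathbb E\|x^t-z\|^2+2\eta\,\mathbb E[f(z)-f(x^t)]+\eta^2\mathbb E\|g^t\|^2.\tag{3.6}$$

Choose $z=x^{t-k}$ with $k\ge0$ and sum over $0\le t<T$. The function values have a nonpositive total, because the delay replaces the last iterates by copies of the minimizer. Since $\|g^t\|_T^2=G^2+V^2$, adding the initial term $\|x^0-x^*\|^2$ gives

$$\|x^t-x^{t-k-1}\|_T^2\le\|x^t-x^{t-k}\|_T^2+W .$$

Thus $\|x^t-x^{t-k}\|_T^2\le kW$, and $D^2\le aNW$ by (3.2). As $\gamma^2N\le\frac1{25}$, (3.4) yields $\eta^2V^2\le\frac12W+3a\eta^2Z$. Hence

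$$W\le2\|x^0-x^*\|^2+2\eta^2G^2+6a\eta^2Z .$$

Summing (3.6) with $z=x^*$ gives $2\eta P\le W$. Smoothness gives $G^2\le2LP$, so $2\eta^2G^2\le\eta P$. Therefore

$$\eta P\le2\|x^0-x^*\|^2+6a\eta^2Z\le2R_0^2+6a\eta^2T\sigma_b^2,$$

where we used $a^2N\eta^2\le1/(25L^2)$. The choices of $\eta$ and $T$ give $\mathbb Ef(\bar x)-f^*\le P/T\le\epsilon$. ∎

## 4 FRECON: The Same Lemma for a Recursive Estimator

For FRECON, the triangle inequality bounds the distance travelled well enough.

### 4.1 FRECON algorithm

FRECON is a compressed form of ZeroSARAH [15].

**Algorithm 2 (FRECON [1]).** Fix $x^0$, $H^0$, $g^0$, $\eta$ and $\lambda$. In round $t$:

1. Set $x^{t+1}=x^t-\eta g^t$ and draw a client sample $\mathcal S^t$.
2. Form $u_i^t$ and update the shifts as in step 2 of Algorithm 1.
3. Each $i\in\mathcal S^t$ also sends $q_i^t=\mathcal C(\tilde\nabla_bf_i(x^{t+1})-\tilde\nabla_bf_i(x^t))$.
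4. The server sets
$$g^{t+1}=\frac1S\sum_{i\in\mathcal S^t}q_i^t+(1-\lambda)g^t+\lambda\Big(h^t+\frac1S\sum_{i\in\mathcal S^t}u_i^t\Big).$$

### 4.2 Convergence results for FRECON

Write $\delta^t:=g^t-\nabla f(x^t)$ and

$$\Delta_1:=f(x^0)-f^*+\frac{N\,\mathbb E\|\delta^0\|^2+\|e^0\|^2}{L\sqrt N}.$$

**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold. If $\lambda=\rho/4$ and $\eta\le1/\big(L(1+\sqrt{10a^2N})\big)$, then

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2\Delta_1}{\eta T}+\frac{21(1+\omega)^2N\sigma^2}{bS^2}.$$

With the largest such $\eta$ and $b\ge\frac{42(1+\omega)^2N\sigma^2}{S^2\epsilon^2}$, a uniformly chosen iterate satisfies $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ after $O\big(\frac{L\Delta_1}{\epsilon^2}\big(1+\frac{(1+\omega)\sqrt N}S\big)\big)$ rounds.

*Proof.* Take $y=x^0$ and put $B:=L\eta\|g^t\|_T$. Since $\|x^t-x^{t-k}\|_T\le k\eta\|g^t\|_T$, we have $LD\le B/\rho$.

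The vector compressed in step 3 has conditional second moment at most $L^2\eta^2\|g^t\|^2+4\sigma_b^2$. Apply Lemma 2.4 to each average in step 4, and then Lemma 3.4. This gives $\delta^{t+1}=(1-\lambda)\delta^t+\nu^t$, where $\mathbb E_t\nu^t=0$ and

$$\|\nu^t\|_T^2\le2a(B^2+4T\sigma_b^2)+2a\lambda^2\Big(\frac{12B^2}{\rho^2}+3Z\Big)\le\frac72aB^2+9aT\sigma_b^2+\frac{\|e^0\|^2}N .$$

Summing as in (3.3), with $1-(1-\lambda)^2\ge7/(16aN)$, we get

$$\|\delta^t\|_T^2\le8a^2NB^2+21a^2NT\sigma_b^2+3a\big(N\,\mathbb E\|\delta^0\|^2+\|e^0\|^2\big).$$

As in [16], smoothness and the identity $2\langle\nabla f(x^t),g^t\rangle=\|\nabla f(x^t)\|^2+\|g^t\|^2-\|\delta^t\|^2$ give

$$\|\nabla f(x^t)\|_T^2\le\frac{2(f(x^0)-f^*)}\eta-(1-L\eta)\|g^t\|_T^2+\|\delta^t\|_T^2 .$$

The step size condition implies $10a^2NL^2\eta^2\le(1-L\eta)^2\le1-L\eta$, so the negative term absorbs $8a^2NB^2$. It also implies $3a\le1/(L\eta\sqrt N)$. Dividing by $T$ completes the proof. ∎

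The step size and the order of the minibatch size are those of [1, Theorem 4.1]. The round count agrees when $\Delta_1$ is treated as a constant. However, for the choice $g^0=0$ made there, $\Delta_1$ contains $\sqrt N\|\nabla f(x^0)\|^2/L$, and we do not remove this term for that initialization.

A short warm start avoids it. Let $g^0$ be the average of $\lceil a\sqrt N\rceil$ independent COFIG estimators at $(x^0,H^0)$, at the cost of that many rounds of partial participation. Lemma 2.4 gives $\mathbb E\|\delta^0\|^2\le(\|e^0\|^2+\sigma_b^2)/\sqrt N$, so $\Delta_1\le f(x^0)-f^*+(2\|e^0\|^2+\sigma_b^2)/L$.

## 5 Conclusion

Under sampling and compression, the shifts are a noisy moving average of past gradients with mean delay $(1+\omega)N/S$. Lemma 3.4 uses this to reduce the analysis to a bound on how far the model travels in $k$ rounds. Separating drift from noise in that bound proves the nonconvex COFIG theorem, without its $(1+\omega)^{3/2}$ term. Convexity and the triangle inequality give the corresponding bounds for convex COFIG and for FRECON.
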